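# Lipschitz continuity and differentiability of quasi-concave distribution functions in infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\xi$ be a continuous random process on a compact metric space whose law is quasi-concave, for instance Gaussian or log-concave. We prove that $x\mapsto P(\xi\le x)$ is Lipschitz continuous in the maximum norm if and only if no component of $\xi$ is almost surely constant. We then consider compact families of smooth inequalities which are convex in a quasi-concave random element of a separable Banach space. Under a Slater condition and a growth condition, we obtain a formula for the directional derivatives of the probability of feasibility, and a necessary and sufficient condition for its differentiability. The main tool is a dimension-free shift inequality. It also gives Rademacher's theorem, in the directions spanned by the support, for every quasi-concave measure on a separable Banach space.

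**Keywords** Quasi-concave measures · Suprema of random processes · Lipschitz continuity · Differentiability · Semi-infinite probabilistic constraints

## 1 Introduction

The distribution function of a random process $\xi=(\xi_t)_{t\in T}$ with continuous paths on a compact metric space $T$ is

$$F(x)=P(\xi_t\le x_t\ \text{ for all } t\in T),\qquad x\in C(T),$$

where $C(T)$ carries the maximum norm. For finite $T$ this is the usual notion. For infinite $T$, neighbouring components are almost perfectly dependent, so $F$ is an extreme case of a singular distribution function.

Such functions appear whenever a probabilistic constraint has to hold at all times or at all places. Let $\xi_t$ be the inflow to a reservoir up to time $t$, let $(Bu)_t$ be the amount released by then under a policy $u$, and let $r$ be the initial free capacity. Avoiding overflow with probability at least $p$ means $F(r+Bu)\ge p$. State constraints for differential equations with random data (see Farshbaf-Shaker et al. 2018) lead to the more general function

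$$\varphi(x)=P\big(g(x,\xi,t)\le0\ \text{ for all } t\in T\big),\tag{1}$$

where $\xi$ takes values in a Banach space. Optimality conditions and algorithms need Lipschitz continuity of these functions and, if possible, their derivatives.

For finite $T$, Henrion and Römisch (2010) proved that a quasi-concave distribution function is Lipschitz continuous exactly when no component is constant. They also gave a sufficient condition for smoothness of singular normal distribution functions, and asked about systems $A(x)\xi\le b(x)$. Neither proof passes to infinite $T$: the first adds up bounds for the marginal densities, and the second uses inclusion-exclusion.

Three examples show what can happen. For infinitely many independent uniform variables on $[0,1]$, the probability that all of them are at most $r$ jumps from 0 to 1 at $r=1$, so some compactness is needed. For Brownian motion, $F$ is discontinuous because $\xi_0=0$. If all $\xi_t$ equal one standard normal variable, then $F(x)=\Phi(\min_t x_t)$ is Lipschitz continuous but has kinks.

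Most of the known results concern normal distributions.

- Densities of Gaussian suprema were studied by Tsirelson (1975), Chernozhukov et al. (2014) and Giessing (2023), among others.
- For finite-dimensional normal vectors and finite $T$, Henrion and Möller (2012) and van Ackooij and Henrion (2017) proved differentiability of (1) when the active gradients are pairwise independent.
- Hantoute et al. (2019) and van Ackooij et al. (2020) obtained upper estimates for subdifferentials of nonsmooth or infinite systems, again with finite-dimensional noise.
- For diffusions, Liang and Borovkov (2024) differentiate $F$ at twice continuously differentiable barriers.

These arguments use a Lebesgue density, the Markov property, or directions in which the measure can be translated continuously. We know of no result which supplies such directions for a general quasi-concave measure in infinite dimension (see Bogachev 2010). Convexity has replaced them in other problems, namely for Dirichlet forms (Ambrosio et al. 2009) and for laws of polynomials (Kosov 2018).

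We show that every quasi-concave measure on a separable Banach space can be translated along its support at linear cost, provided that an arbitrarily small relative error in the translation is allowed (Theorem 2.1). This yields the Lipschitz criterion for continuous processes on compact metric spaces (Theorem 2.2) and a Rademacher theorem (Theorem 2.3). For smooth $g$ which is convex in $\xi$, and under Slater and growth conditions, Section 3 determines the directional derivatives of (1) and characterizes differentiability (Theorems 3.1 and 3.2). Only first derivatives are considered.

## 2 Lipschitz continuity of quasi-concave distributions

Let $Z$ be a separable Banach space with closed unit ball $\mathbb B$. Measures are Borel and are tacitly completed, so that sums of Borel sets are measurable.

**Definition 2.1** A probability measure $\mu$ on $Z$ is *quasi-concave* if

$$\mu((1-\lambda)A+\lambda B)\ge\min\{\mu(A),\mu(B)\}$$

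for all Borel sets $A,B$ and all $\lambda\in(0,1)$. It is *log-concave* if the minimum can be replaced by $\mu(A)^{1-\lambda}\mu(B)^\lambda$.

These are the convex measures of Borell (1974, 1975), and the property can be checked on finite-dimensional marginals. Examples are Gaussian and Student laws, and the laws of convergent series $\sum_j\zeta_jz_j$ with $z_j\in Z$ and independent log-concave coefficients $\zeta_j$.

From now on, $\mu$ is quasi-concave. Its support $C$ is closed and convex, and $H$ denotes the closure of the linear space $\mathbb R_+(C-C)$. We need two propositions.

**Proposition 2.1** *A quasi-concave measure on $\mathbb R$ is a Dirac measure or has a bounded density.*

*Proof* See Henrion and Römisch (2010), Propositions 2.1 and 2.3. □

**Proposition 2.2** *For every Borel set $B$ with $\mu(B)>0$ there is a constant $c(B)\ge 0$ such that*

$$\mu((1-\lambda)A+\lambda B)\ge\mu(A)-c(B)\lambda$$

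*for all Borel sets $A$ and all $\lambda\in(0,1)$. For log-concave $\mu$ one may take $c(B)=\log(1/\mu(B))$.*

*Proof* In the log-concave case, which includes Dirac measures, the left-hand side is at least $\mu(A)\mu(B)^\lambda\ge\mu(A)-\lambda\log(1/\mu(B))$.

Otherwise, Proposition 2.1 provides $\ell\in Z^*$ whose law has a density bounded by some $m$. After shrinking $B$, we may assume that it is bounded. Choose points $r_1<\dots<r_N$ which divide $\mathbb R$ into intervals $J_0,\dots,J_N$ with $\mu(\ell\in J_j)\le\mu(B)$. Put

$$R=\max_j|r_j|+\sup_B|\ell|,\qquad A_j=A\cap\{\ell\in J_j\},\qquad A_j'=(1-\lambda)A_j+\lambda B.$$

Quasi-concavity gives $\mu(A_j')\ge\mu(A_j)$. Since $\ell(A_j')\subseteq J_j+[-\lambda R,\lambda R]$, we get

$$\mu(A_j'\cap\{\ell\in J_j\})\ge\mu(A_j)-2mR\lambda .$$

The sets on the left are disjoint subsets of $(1-\lambda)A+\lambda B$. Summing over $j$ proves the claim. □

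**Theorem 2.1** *If $B_1,B_2$ are Borel sets of positive measure, then*

$$\mu\big(A+s(B_1-B_2)\big)\ge\mu(A)-s\big(c(B_1)+c(B_2)\big)\tag{2}$$

*for all Borel sets $A$ and all $s>0$. In particular, for every $h\in H$ and $\eta>0$ there is a constant $c$, independent of $A$ and $s$, such that*

$$\mu(A+sh+s\eta\mathbb B)\ge\mu(A)-cs.\tag{3}$$

*Proof* Put $D=A+s(B_1-B_2)$ and $\lambda=s/(1+s)$. Let $D'$ be a Borel set disjoint from $D$ with $\mu(D')=1-\mu(D)$. The sets $(1-\lambda)A+\lambda B_1$ and $(1-\lambda)D'+\lambda B_2$ are disjoint, because a common point would give an element of $D'\cap D$. Proposition 2.2 therefore yields

$$1\ge\mu(A)-c(B_1)\lambda+1-\mu(D)-c(B_2)\lambda,$$

which implies (2).

For (3), choose $\tau>0$ and $y_1,y_2\in C$ with $\|h-\tau(y_1-y_2)\|\le\eta/2$. Apply (2), with $\tau s$ in place of $s$, to the balls of radius $\eta/(4\tau)$ around $y_1$ and $y_2$. □

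The error term $s\eta\mathbb B$ cannot be omitted, even for Gaussian measures. It is harmless for Lipschitz functions.

**Corollary 2.1** *Let $f:Z\to\mathbb R$ be Lipschitz with constant $L$. Suppose that some $h\in H$ satisfies $f(z+sh)\ge f(z)+s$ for all $z\in Z$ and $s\ge0$. Then the law of $f$ has a density, bounded by a constant which depends only on $\mu$, $h$ and $L$.*

*Proof* With $\eta=1/(2L)$ we have $\{f\le r+s/2\}-sh+s\eta\mathbb B\subseteq\{f\le r\}$. Hence (3), applied to $-h$, gives $\mu(r<f\le r+s/2)\le cs$. □

We can now prove the Lipschitz criterion.

**Theorem 2.2** *Let $T$ be a compact metric space, and let $\xi$ have a quasi-concave law on $C(T)$. The following statements are equivalent:*

1. *$F$ is Lipschitz continuous on $C(T)$.*
2. *$F$ is continuous on $C(T)$.*
3. *No component $\xi_t$ is almost surely constant.*

*Whether or not they hold, $F$ is Lipschitz continuous near every $x$ such that $P(\xi_t=x_t)<1$ for all $t\in T$.*

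*Proof* For closed $S\subseteq T$ put $f_{S,x}(z)=\max_{t\in S}(z_t-x_t)$. If finitely many such sets cover $T$, then

$$0\le F(x+\varepsilon)-F(x)\le\sum_S\mu(0<f_{S,x}\le\varepsilon).\tag{4}$$

Suppose that $\xi_t$ is not constant. Then some $h\in H$ is at least 1 on a closed neighbourhood $S$ of $t$. By Corollary 2.1, the corresponding term in (4) is $O(\varepsilon)$, uniformly in $x$. Since $T$ is compact and $F$ is monotone, statement 3 implies statement 1. Clearly 1 implies 2.

Suppose next that some $\xi_t$ is constant. Take a compact subset of $C$ of positive measure, and let $x$ be its pointwise supremum. By equicontinuity, $x\in C(T)$. We have $F(x)>0$, while $F(x-\varepsilon)=0$ for all $\varepsilon>0$, because $\xi_t=x_t$ almost surely. Thus 2 implies 3.

Finally, let $x$ be as in the last assertion. If a constant component $\xi_t$ exceeds $x_t$, then $F$ vanishes near $x$. Otherwise fix $y\in C$. For each constant component $\xi_t$ there are $\delta>0$ and a closed neighbourhood $S$ of $t$ on which $y\le x-3\delta$. For $\|x'-x\|\le\delta$, $\varepsilon<\delta$ and $\lambda=\varepsilon/\delta$, we get

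$$(1-\lambda)\{f_{S,x'}\le\varepsilon\}+\lambda(y+\delta\mathbb B)\subseteq\{f_{S,x'}\le0\}.$$

By Proposition 2.2, this set $S$ also contributes $O(\varepsilon)$ to (4), uniformly in $x'$. Compactness completes the proof. □

For log-concave vectors, (2) gives an explicit bound in which the number of components does not appear.

**Corollary 2.2** *Let $\xi$ be log-concave in $\mathbb R^m$. Suppose that $P(\xi\le a)\ge q$ and $P(\xi\ge a+\delta\mathbf 1)\ge q$ for some $a\in\mathbb R^m$ and $q,\delta>0$. Then $F$ is Lipschitz in the maximum norm with constant $2\delta^{-1}\log(1/q)$.*

*Proof* Apply (2) to $A=\{z\le x+s\delta\mathbf 1\}$, $B_1=\{z\le a\}$ and $B_2=\{z\ge a+\delta\mathbf 1\}$. □

We close this section with an application to arbitrary Lipschitz functions. Call $\gamma:\mathbb R\to Z$ an *$(h,\eta)$-curve* if $s\mapsto\gamma(s)-sh$ is Lipschitz with constant $\eta$. Sets which are null on such curves were used in differentiability theory by Preiss and Zajíček (2001). The function $\omega_n$ below is a version of the width function of Alberti et al. (2010). Lebesgue measure on $\mathbb R$ is denoted by $|\cdot|$.

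**Proposition 2.3** *Let $h\in H\setminus\{0\}$ and $\eta>0$. If a Borel set $E$ satisfies $|\gamma^{-1}(E)|=0$ for every $(h,\eta)$-curve $\gamma$, then $\mu(E)=0$.*

*Proof* We may assume that $E$ is compact and that $\eta\le\|h\|/2$. Put $U_n=\{\operatorname{dist}(\cdot,E)<1/n\}$ and

$$\omega_n(z)=\sup\big\{|\{s\le0:\gamma(s)\in U_n\}|\ :\ \gamma\text{ is an }(h,\eta)\text{-curve with }\gamma(0)=z\big\}.$$

This function is bounded. It is lower semicontinuous by Fatou's lemma, applied to translates of a fixed curve. Prolonging curves by a segment shows that, for small $s>0$,

$$\omega_n(z+sh+sw)\ge\omega_n(z)+s1_E(z)\qquad(z\in Z,\ \|w\|\le\eta).$$

Apply (3) to the sets $\{\omega_n+s1_E>r\}$ and integrate over $0<r<\sup\omega_n$. This gives $\mu(E)\le c\sup\omega_n$.

It remains to show that $\sup\omega_n\to0$. Otherwise there are $\varepsilon>0$ and curves $\gamma_n$ such that the closures $J_n$ of $\gamma_n^{-1}(U_n)$ have measure at least $\varepsilon$. After translating the parameters, all $J_n$ lie in one bounded interval. The graphs of $\gamma_n|_{J_n}$ then lie in one compact set, so a subsequence converges in the Hausdorff metric.

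The limit is the graph of a map $\gamma:J\to E$, where $J$ is compact, $|J|\ge\varepsilon$, and $\gamma(s)-sh$ is Lipschitz with constant $\eta$. Affine interpolation extends $\gamma$ to an $(h,\eta)$-curve. This contradicts the assumption. □

**Theorem 2.3** *Let $f:Z\to\mathbb R$ be locally Lipschitz. For $\mu$-almost every $z$, the derivative $\partial_hf(z)$ exists for all $h\in H$ and is a continuous linear functional of $h$. If this functional is nonzero almost everywhere, then the law of $f$ has a density.*

*Proof* By separability and Lipschitz extension, we may assume that $f$ has a global Lipschitz constant $L$. Fix $h\in H\setminus\{0\}$ and $\eta>0$.

For an $(h,\eta)$-curve $\gamma$, the function $f\circ\gamma$ is differentiable at almost every $s_0$. At $z=\gamma(s_0)$, all limit points of $(f(z+sh)-f(z))/s$ as $s\to0$ then lie within $L\eta$ of $(f\circ\gamma)'(s_0)$. By Proposition 2.3, the upper and lower limits of these quotients differ by at most $2L\eta$ almost everywhere. As $\eta$ is arbitrary, $\partial_hf$ exists almost everywhere.

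Suppose that $|\partial_{h+k}f-\partial_hf-\partial_kf|>2L\eta$ on a set of positive measure, for some $k\in H$. By Egorov's theorem, this set has a compact subset $E$ of positive measure on which the difference quotients in direction $k$ converge uniformly. In particular, $\partial_kf$ is continuous on $E$. Proposition 2.3 provides an $(h,\eta)$-curve with $e=\gamma(0)\in E$ and $e_n=\gamma(s_n)\in E$, where $0\ne s_n\to0$. The increments

$$f(e+s_nh+s_nk)-f(e+s_nh)\qquad\text{and}\qquad f(e_n+s_nk)-f(e_n)$$

differ by at most $2L\eta|s_n|$. Dividing by $s_n$ and passing to the limit gives a contradiction at $e$.

Hence, almost everywhere, the derivative exists and is additive on a countable dense rational subspace of $H$. The Lipschitz property extends this to $H$.

Finally, let $N\subseteq\mathbb R$ be a Borel null set. For every $(h,\eta)$-curve, $(f\circ\gamma)'$ vanishes almost everywhere on $(f\circ\gamma)^{-1}(N)$. So $\{f\in N,\ |\partial_hf|>L\eta\}$ is $\mu$-null by Proposition 2.3. Taking countably many $h$ and $\eta$ proves the last assertion. □

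For example, take $f(z)=\max_tz_t$ on $C(T)$. At a point of differentiability in $C$, any two maximizers $t,t'$ satisfy $h_t=h_{t'}$ for all $h\in H$, and hence $\xi_t=\xi_{t'}$ almost surely. Thus a continuous quasi-concave process with pairwise different components almost surely has a unique maximizer. The Gaussian case can be found in Kim and Pollard (1990).

## 3 Differentiability of quasi-concave probability functions

We turn to (1). Here $X$ is a separable Banach space, $T$ is a compact metric space, $g:X\times Z\times T\to\mathbb R$, and $\xi$ has the quasi-concave law $\mu$. Put

$$G(x,z)=\max_{t\in T}g(x,z,t),\qquad K(x)=\{z:G(x,z)\le0\},$$

so that $\varphi(x)=\mu(K(x))$. We fix $\bar x\in X$ and make three assumptions.

**(A1)** The function $g$ is continuous, convex in $z$, and Lipschitz in $(x,z)$ on bounded sets, uniformly in $t$. It is Gâteaux differentiable in $(x,z)$. For fixed $v$ and $h$, the values $D_xg(x,z,t)v$ and $D_zg(x,z,t)h$ are continuous in $(x,z,t)$.

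**(A2)** There is $y\in C$ with $G(\bar x,y)<0$.

**(A3)** There is a continuous nondecreasing function $\kappa\ge1$ with $E\,\kappa(4\|\xi-y\|)<\infty$ such that $\|D_xg(x,z,t)\|\le\kappa(\|z-y\|)$ for all $z$, all $t$ and all $x$ near $\bar x$.

If $D_xg$ is bounded, then (A3) requires no moments. Write $K=K(\bar x)$ and $\Gamma=\{G(\bar x,\cdot)=0\}$. For $e\in\Gamma$, let $T(e)=\{t:g(\bar x,e,t)=0\}$ be the set of active indices.

We call $e\in\Gamma\cap C$ an *exit point* if some $\ell\in Z^*$ satisfies $\ell(e)=\max_C\ell>\ell(y)$. At such a point, the ray from $y$ leaves the support together with the feasible set. There are no exit points if $C$ is an affine subspace.

For the following propositions we translate $y$ to the origin, so that $C\subseteq H$. Choose $\delta>0$ and an open ball $V$ around $\bar x$ on which (A3) holds, such that $G(x,z)\le-\delta$ for $x\in V$ and $\|z\|\le\delta$. The Minkowski functional $\rho_x$ of $K(x)$ is then Lipschitz with constant $1/\delta$. Convexity along rays gives

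$$\delta\,|\rho_x(z)-1|\le|G(x,z)|,\qquad D_zg(x,z,t)z\ge\delta\quad\text{if } g(x,z,t)=0.\tag{5}$$

Put $\rho=\rho_{\bar x}$, and let $\pi(z)=z/\rho(z)\in\Gamma$ when $\rho(z)>0$. For $x\in V$ and a compact interval $I\subset(1/2,\infty)$ of positive length, define the measure

$$\sigma_{x,I}(A)=|I|^{-1}\mu(A\cap\{\rho_x\in I\}).$$

**Proposition 3.1** *The measures $\sigma_{x,I}$ have uniformly bounded mass, are uniformly tight, and integrate $\kappa(\|z\|)$ uniformly. The function $\varphi$ is Lipschitz on $V$, and*

$$\lim_{R\to\infty}\ \sup_{x\ne x'\in V}\frac{\mu\big((K(x)\,\triangle\,K(x'))\cap\{\|z\|>R\}\big)}{\|x-x'\|}=0.\tag{6}$$

*Proof* There is a compact, convex, symmetric set whose linear span has full measure. To obtain it, take compact sets of measure at least $1-1/n$, scale them into $n^{-1}\mathbb B$, and form the closed convex symmetric hull of their union. Let $N$ be either its Minkowski functional or the norm. Choose $R_0$ such that $B=\frac\delta4\mathbb B\cap\{N\le R_0\}$ has positive measure and $\mu(N>R_0)\le\mu(B)$.

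Let $1/2<\alpha<\beta$ and $\lambda=4(\beta-\alpha)$. By subdividing intervals we may assume that $\lambda\le1/4$. Since $\rho_x\le1/4$ on $B$,

$$(1-\lambda)\{\rho_x\le\beta\}+\lambda B\subseteq\{\rho_x\le\alpha\}.$$

Proposition 2.2 gives $\mu(\alpha<\rho_x\le\beta)\le4c(B)(\beta-\alpha)$. This bounds the masses, and shows that the level sets of $\rho_x$ above $1/2$ are null.

For $r\ge R_0$, quasi-concavity applied to $\{\rho_x\le\beta,\ N>r\}$ and $B$ gives

$$\mu(\rho_x\le\beta,\ N>r)\le\mu(\rho_x\le\alpha,\ N>(1-2\lambda)r).$$

Hence $\mu(\alpha<\rho_x\le\beta,\ N>r)\le\mu((1-2\lambda)r<N\le r)$. Integrate this with respect to $dr/r$ over $[2R,4R]$, and use $-\log(1-2\lambda)\le4\lambda$. We obtain

$$\sigma_{x,I}(N>4R)\le24\,\mu(N>R)\qquad(R\ge R_0).\tag{7}$$

The first choice of $N$ gives tightness. The second, together with (A3), gives uniform integrability.

Now put $\varepsilon=\|x-x'\|$. By (5) and (A3), every $z\in K(x')\setminus K(x)$ satisfies $1<\rho_x(z)\le1+\varepsilon\kappa(\|z\|)/\delta$. So the part of this set with $\|z\|\le4R$ has measure $O(\varepsilon)$ for fixed $R$. Split the remaining part according to $2^{j-1}<\kappa(\|z\|)\le2^j$, and apply (7) with $I=[1,1+2^j\varepsilon/\delta]$. Its measure is at most

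$$\frac{24\varepsilon}\delta\sum_{j\ge0}2^j\mu\big(\|z\|>R,\ \kappa(4\|z\|)>2^{j-1}\big)\le\frac{96\varepsilon}\delta\int_{\|z\|>R}\kappa(4\|z\|)\,d\mu.$$

This proves (6) and the Lipschitz property. □

The next result replaces integration by parts. For a Lipschitz function $u$, let $\operatorname{lip}u(z)$ be the limit of its Lipschitz constants on balls shrinking to $z$. Write $\dot u(z)=\frac d{ds}u(sz)|_{s=1}$ for its radial derivative.

**Proposition 3.2** *Let $u\ge0$ be Lipschitz with bounded support, and suppose that $\dot u$ exists almost everywhere. Let $B$ be a nonempty bounded Borel set with $\mu(B)\ge\mu(u>0)$. If $\tau\in\mathbb R$ and $\eta>0$ satisfy*

$$\|z'-(1+\tau)z\|\le\eta|\tau|\qquad(z'\in B,\ z\in\operatorname{supp}u),$$

*then $\tau\int\dot u\,d\mu\le\eta|\tau|\int\operatorname{lip}u\,d\mu$.*

*Proof* Put $u_s(z)=\sup_{z'\in B}u(z-s(z'-z))$ and $\lambda=s/(1+s)$. Then $\{u_s>r\}=(1-\lambda)\{u>r\}+\lambda B$ for $r>0$, so quasi-concavity gives $\int u_s\,d\mu\ge\int u\,d\mu$.

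The quotients $(u_s-u)/s$ are uniformly bounded above. Their upper limit as $s\downarrow0$ is almost everywhere at most $-\tau\dot u+\eta|\tau|\operatorname{lip}u$. Fatou's lemma completes the proof. □

A *test function* is a Lipschitz function $\chi:\Gamma\to[0,1]$ with bounded support, and $\operatorname{Lip}\chi$ is its Lipschitz constant. We extend it by $\chi(z)=\chi(\pi(z))$ if $\rho(z)>0$, and by zero otherwise. We write $\nu(\chi)=\int\chi\,d\nu$ and

$$\theta_{x,I}(z)=|I\cap[\rho_x(z),\infty)|\,/\,|I|.$$

Thus $\theta_{x,I}$ decreases from 1 to 0 across the layer $\{\rho_x\in I\}$. We now show that an outer layer is asymptotically no denser than an inner one.

**Proposition 3.3** *Let $\varepsilon_n\to0$, let $x_n,x_n'$ lie within $\varepsilon_n$ of $\bar x$, and let $I_n,I_n'\subseteq[1-\varepsilon_n,1+\varepsilon_n]$. Let $\chi_n$ be test functions supported in a fixed bounded set, with $\varepsilon_n\operatorname{Lip}\chi_n$ bounded. If*

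$$u_n:=\chi_n\,(\theta_{x_n',I_n'}-\theta_{x_n,I_n})\ge0,$$

*then $S_n=\sigma_{x_n,I_n}(\chi_n)$ and $S_n'=\sigma_{x_n',I_n'}(\chi_n)$ satisfy $\limsup_n(S_n'-S_n)\le0$.*

*Proof* By (5) and (A3), $\rho_x=1+O(\|x-\bar x\|)$ on bounded subsets of $\Gamma$. Hence, for large $n$, the function $u_n$ is Lipschitz and is supported in a bounded part of a layer $\{|\rho-1|\le c\varepsilon_n\}$. This layer has measure $O(\varepsilon_n)$, and the local Lipschitz constants of $\pi$ are uniformly bounded on that part.

The function $\chi_n$ is constant on rays. Almost everywhere,

$$\dot\theta_{x,I}=-\frac{\rho_x}{|I|}1_{\{\rho_x\in I\}},\qquad\operatorname{lip}\theta_{x,I}\le\frac1{\delta|I|}1_{\{\rho_x\in I\}}.$$

It follows that

$$-\int\dot u_n\,d\mu=S_n'-S_n+O(\varepsilon_n),\qquad\int\operatorname{lip}u_n\,d\mu\le\frac{S_n+S_n'}\delta+O(\varepsilon_n\operatorname{Lip}\chi_n).\tag{8}$$

In particular, the second integral is bounded.

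For every $\eta>0$, the ball $B=\eta\mathbb B$ has positive measure, because $0\in C$. So Proposition 3.2 applies with $\tau=-1$ for large $n$. Let $n\to\infty$ and then $\eta\to0$. □

This comparison produces an inner and an outer surface measure. Part 3 of the next proposition says that the mass near $\Gamma$ follows the rays, up to errors of smaller order.

**Proposition 3.4**

1. *As $I$ shrinks to $1$ within $(1/2,1]$ or within $[1,\infty)$, the measures $\sigma_{\bar x,I}$ converge weakly to finite measures $\sigma^-$ and $\sigma^+$, respectively. Both are carried by $\Gamma\cap C$.*
2. *If $x_n\to\bar x$ and $I_n$ shrinks to $1$, then every weak limit point $\nu$ of $\sigma_{x_n,I_n}$ satisfies $\sigma^+\le\nu\le\sigma^-$.*
3. *Let $E\subseteq\Gamma$ be compact, let $\gamma>0$, and let $J\not\ni0$ be a compact interval of positive length. With $\pm$ denoting the sign of $J$,*
$$\liminf_{\varepsilon\downarrow0}\ \sigma_{\bar x,1+\varepsilon J}\big(\operatorname{dist}(\pi(z),E)\le\gamma\varepsilon\big)\ge\sigma^\pm(E).$$

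*Proof* Limit points exist by Proposition 3.1. They are carried by $\Gamma\cap C$, since $G(\bar x,\cdot)$ tends to zero uniformly on bounded parts of the layers. Hence they are determined by their values on test functions.

Take two sequences of intervals which shrink to 1 from the same side and do not contain 1. After passing to a subsequence in one of them, we can place either sequence to the left of the other. By Proposition 3.3, their limit points agree. Intervals with endpoint 1 are covered by approximation. This proves part 1.

For part 2, fix a test function. Apply Proposition 3.3 to compare $(x_n,I_n)$ with $(\bar x,[1-2\varepsilon_n,1-\varepsilon_n])$ and with $(\bar x,[1+\varepsilon_n,1+2\varepsilon_n])$. If $\varepsilon_n\to0$ slowly enough, the sign condition holds in both comparisons.

For part 3, put $\chi_\varepsilon=(1-\operatorname{dist}(\cdot,E)/(\gamma\varepsilon))^+$ and $\chi=(1-\operatorname{dist}(\cdot,E))^+$.

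Suppose that $J$ is negative. By part 1, we can choose an interval $I_\varepsilon$ between $1+\varepsilon J$ and $1$ such that $\sigma_{\bar x,I_\varepsilon}(\chi_\varepsilon)\ge\sigma^-(E)-\varepsilon$. Proposition 3.3 gives $\liminf\sigma_{\bar x,1+\varepsilon J}(\chi_\varepsilon)\ge\sigma^-(E)$.

If $J$ is positive, choose $I_\varepsilon$ between $1$ and $1+\varepsilon J$ such that $\sigma_{\bar x,I_\varepsilon}(\chi-\chi_\varepsilon)\le\sigma^+(\chi)-\sigma^+(E)+\varepsilon$. Proposition 3.3 gives

$$\limsup\sigma_{\bar x,1+\varepsilon J}(\chi-\chi_\varepsilon)\le\sigma^+(\chi)-\sigma^+(E).$$

Since $\sigma_{\bar x,1+\varepsilon J}(\chi)\to\sigma^+(\chi)$, the claim follows. □

**Proposition 3.5** *The measure $\sigma^+$ vanishes on the set of exit points and coincides with $\sigma^-$ elsewhere.*

*Proof* For $e\in\Gamma\cap C$ put

$$d(e)=\inf_{s>0}\operatorname{dist}((1+s)e,C)/s.$$

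This Borel function is the distance from $e$ to the cone generated by $C-e$. By the separation theorem, $e$ is an exit point exactly when $d(e)>0$.

Let $E$ be a compact set on which $d\ge4\gamma>0$. For small $\varepsilon$, no point $z$ with $\rho(z)\in1+\varepsilon[1,2]$ and $\operatorname{dist}(\pi(z),E)\le\gamma\varepsilon$ belongs to $C$. Part 3 of Proposition 3.4 gives $\sigma^+(E)=0$. This proves the first assertion.

Now let $d(e)=0$ and $\eta>0$. There are $\tau>0$ and $y'\in C$ with $\|y'-(1+\tau)e\|<\eta\tau$. This inequality persists when $y'$ varies in a small ball $B$ and $e$ varies in a small neighbourhood. For a test function $\chi$ supported close to $e$, Proposition 3.2 therefore applies to

$$u=\chi\,(\theta_{\bar x,[1,1+\varepsilon]}-\theta_{\bar x,[1-\varepsilon,1]})$$

when $\varepsilon$ is small. Letting $\varepsilon\to0$ in (8), and using $\sigma^+\le\sigma^-$, we get

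$$\sigma^-(\chi)-\sigma^+(\chi)\le(2\eta/\delta)\,\sigma^-(\chi).$$

Thus $\sigma^+\ge(1-2\eta/\delta)\sigma^-$ near $e$. Countably many such neighbourhoods cover $\{d=0\}$, and $\eta$ is arbitrary. □

Our last proposition shows that corners are negligible. For $e\in\Gamma\cap C$ put

$$\mathcal N(e)=\{\ell\in Z^*:\ \ell(e)=1,\ \ \ell\le1\text{ on }K\cap C\}.$$

The proof covers the corners by the zero set of a difference of convex functions, an idea taken from Zajíček (1979).

**Proposition 3.6** *For $\sigma^-$-almost every $e$, all elements of $\mathcal N(e)$ agree on $H$.*

*Proof* Fix $h\in H$, $M\in\mathbb N$ and rational numbers $\alpha'<\alpha$. Consider the points $e$ for which there are $\ell_e,\ell_e'\in\mathcal N(e)$ of norm at most $M$ with $\ell_e(h)\ge\alpha$ and $\ell_e'(h)\le\alpha'$. They form a closed set, by weak* compactness. Since $H$ is separable, it suffices to show that each compact subset $E$ of this set is $\sigma^-$-null.

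The function

$$f(z)=\sup_{e\in E}\ell_e(z)-\sup_{e\in E}\ell_e'(z)$$

is Lipschitz with constant $2M$ and vanishes on $\mathbb R_+E$. It satisfies $f(z+sh)\ge f(z)+(\alpha-\alpha')s$ for $s\ge0$. By Corollary 2.1, $\mu(|f|\le2M\gamma\varepsilon)\le c\gamma\varepsilon$, with $c$ independent of $\gamma$ and $\varepsilon$. Part 3 of Proposition 3.4, with $J=[-2,-1]$, now gives $\sigma^-(E)\le c\gamma$ for every $\gamma>0$. □

We return to an arbitrary Slater point $y$ and write $\sigma=\sigma^-$. Thus $\sigma$ is the weak limit, as $\varepsilon\downarrow0$, of the restriction of $\varepsilon^{-1}\mu$ to

$$K\setminus\big(y+(1-\varepsilon)(K-y)\big).$$

For $e\in\Gamma\cap C$, let $\Lambda(e)\subseteq X^*$ consist of the functionals

$$-\frac{D_xg(\bar x,e,t)}{D_zg(\bar x,e,t)(e-y)},\qquad t\in T(e),$$

together with $0$ if $e$ is an exit point. The same quotients occur in the spherical-radial formulae for normal vectors (van Ackooij and Henrion 2017). The following is the main result of this section.

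**Theorem 3.1** *Let $\mu$ be quasi-concave and assume (A1)–(A3). Then $\varphi$ is Lipschitz continuous and directionally differentiable near $\bar x$, and*

$$\varphi'(\bar x;v)=\int\min_{x^*\in\Lambda(e)}\langle x^*,v\rangle\,\sigma(de)\qquad(v\in X).\tag{9}$$

*For each $v$, the function $x\mapsto\varphi'(x;v)$ is lower semicontinuous at $\bar x$.*

*Moreover, $\varphi$ is Hadamard differentiable at $\bar x$ if and only if $\Lambda(e)$ is a singleton for $\sigma$-almost every $e$. In that case, $x\mapsto\varphi'(x;v)$ is continuous at $\bar x$ for each $v$.*

*Proof* Again take $y=0$. Fix $v$, write $K_\varepsilon=K(\bar x+\varepsilon v)$, and put

$$w(e)=\min_{t\in T(e)}\frac{-D_xg(\bar x,e,t)v}{D_zg(\bar x,e,t)e}\qquad(e\in\Gamma).$$

This function is lower semicontinuous. By (5) we have $|w(e)|\le\|v\|\kappa(\|e\|)/\delta$, so $w$ is integrable for $\sigma^\pm$. The formula of Danskin (1967) for derivatives of maxima gives

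$$\lim_{\varepsilon\downarrow0}\frac{G(\bar x+\varepsilon v,(1+\varepsilon r)e)}\varepsilon=\max_{t\in T(e)}\big\{D_xg(\bar x,e,t)v+rD_zg(\bar x,e,t)e\big\}.$$

The limit is negative for $r<w(e)$ and positive for $r>w(e)$.

Let $J=[\alpha,\beta]\not\ni0$ have sign $\pm$. Up to a set of arbitrarily small $\sigma^\pm$-measure, $\{w>\beta\}$ is a compact set $E$ on which

$$G(\bar x+\varepsilon v,(1+\varepsilon\beta)e)\le-\varepsilon/n\qquad(0<\varepsilon<1/n)$$

for one fixed $n$. Take $\gamma>0$ small, and suppose that $\rho(z)\in1+\varepsilon J$ and $\operatorname{dist}(\pi(z),E)\le\gamma\varepsilon$. The Lipschitz property of $G$ gives $(1+\varepsilon\beta)\pi(z)\in K_\varepsilon$, and hence $z\in K_\varepsilon$. Part 3 of Proposition 3.4 yields the first of the inequalities

$$\liminf_{\varepsilon\downarrow0}\sigma_{\bar x,1+\varepsilon J}(K_\varepsilon)\ge\sigma^\pm(w>\beta),\qquad\liminf_{\varepsilon\downarrow0}\sigma_{\bar x,1+\varepsilon J}(Z\setminus K_\varepsilon)\ge\sigma^\pm(w<\alpha).$$

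The second follows in the same way from $(1+\varepsilon\alpha)\pi(z)\notin K_\varepsilon$. Since the total masses converge to $\sigma^\pm(\Gamma)$, each inequality also gives an upper bound for the complementary set.

Sum these bounds over fine partitions of $[-M,M]$. The intervals next to $0$ contribute arbitrarily little, by Proposition 3.1. We obtain

$$\varepsilon^{-1}\mu\big(K_\varepsilon\cap\{1<\rho\le1+M\varepsilon\}\big)\to\int_0^M\sigma^+(w>r)\,dr,$$

$$\varepsilon^{-1}\mu\big(\{1-M\varepsilon\le\rho\le1\}\setminus K_\varepsilon\big)\to\int_{-M}^0\sigma^-(w<r)\,dr.$$

By (5), all other points of $K\,\triangle\,K_\varepsilon$ satisfy $\|v\|\kappa(\|z\|)>\delta M$. By (6), their contribution tends to zero as $M\to\infty$, uniformly in $\varepsilon$. Therefore

$$\varphi'(\bar x;v)=\int w^+\,d\sigma^+-\int w^-\,d\sigma^-,\tag{10}$$

where $w^\pm=\max\{\pm w,0\}$. Proposition 3.5 turns (10) into (9).

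Every $x\in V$ satisfies the same assumptions, so (10) holds at $x$ with corresponding $w_x$ and $\sigma_x^\pm$. Let $x_n\to\bar x$. The measures $\sigma_{x_n}^\pm$ inherit the bounds of Proposition 3.1, so along a subsequence they converge weakly to measures $\nu^\pm$. A diagonal argument and part 2 of Proposition 3.4 give $\nu^+\ge\sigma^+$ and $\nu^-\le\sigma^-$.

The function $(x,e)\mapsto w_x(e)$ is lower semicontinuous on $\{G=0\}$, because $T$ is compact. The portmanteau theorem and uniform integrability yield

$$\liminf_n\varphi'(x_n;v)\ge\int w^+\,d\nu^+-\int w^-\,d\nu^-\ge\varphi'(\bar x;v).$$

This proves lower semicontinuity.

By (9), $\varphi'(\bar x;v)+\varphi'(\bar x;-v)\le0$. Equality holds exactly when $\langle\cdot,v\rangle$ is constant on $\Lambda(e)$ for almost every $e$. As $X$ is separable, $\varphi'(\bar x;\cdot)$ is therefore linear exactly when $\Lambda(e)$ is almost everywhere a singleton. For a locally Lipschitz function, Gâteaux and Hadamard differentiability are equivalent. The final assertion follows from $\varphi'(x;v)\le-\varphi'(x;-v)$ and lower semicontinuity in the directions $\pm v$. □

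The semicontinuity in Theorem 3.1 means that $-\varphi$ is regular in the sense of Clarke. So (9) determines the Clarke subdifferential exactly, also where $\varphi$ is not differentiable. Proposition 3.6 gives a sufficient condition for differentiability which does not mention $\sigma$.

**Corollary 3.1** *In the setting of Theorem 3.1, suppose that for each $e\in\Gamma\cap C$:*

1. *the restrictions to $H$ of $D_zg(\bar x,e,t)$, $t\in T(e)$, are pairwise linearly independent;*
2. *none of these gradients attains its maximum over $C$ at $e$.*

*Then $T(e)=\{t(e)\}$ is a singleton for $\sigma$-almost every $e$, and $\varphi$ is Hadamard differentiable at $\bar x$ with*

$$D\varphi(\bar x)v=-\int\frac{D_xg(\bar x,e,t(e))v}{D_zg(\bar x,e,t(e))(e-y)}\,\sigma(de).$$

*If $X=\mathbb R^n$ and the assumptions hold throughout an open set, then $\varphi$ is continuously differentiable there.*

*Proof* Take $y=0$. By convexity and (5), every active gradient has a positive multiple in $\mathcal N(e)$. So does every functional which makes $e$ an exit point. By Proposition 3.6, these multiples agree on $H$ for almost every $e$. The first assumption then excludes a second active index, and the second excludes exit points. Now apply Theorem 3.1. □

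The second assumption holds automatically if $C$ is an affine subspace, in particular for Gaussian measures.

We now come back to distribution functions. Call $t\in T$ *exceptional for* $x\in C(T)$ if $\xi_t$ is not almost surely constant and one of the following holds:

- $x_t=\operatorname{ess\,sup}\xi_t$;
- $\xi_{t'}-x_{t'}=c\,(\xi_t-x_t)$ almost surely, for some $t'\ne t$ and $c>0$.

**Theorem 3.2** *Let $T$ be a compact metric space, and let $\xi$ have a quasi-concave law on $C(T)$. Suppose that $F(x)>0$ and that $P(\xi_t=x_t)<1$ for all $t$. Then (A1)–(A3) hold at $x$ for $g(x,z,t)=z_t-x_t$.*

*The function $F$ is Hadamard differentiable at $x$ if and only if $\sigma$-almost no path touches $x$ at an exceptional point. In particular, this is so if there are no exceptional points. The derivative is then*

$$DF(x)v=\int\frac{v_{t(e)}}{x_{t(e)}-y_{t(e)}}\,\sigma(de),$$

*where $t(e)$ is the almost everywhere unique point at which $e$ touches $x$.*

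*Proof* Assumption (A1) is clear, and (A3) holds with $\kappa=1$. By Theorem 2.2, $F(x-\varepsilon)>0$ for some $\varepsilon>0$, which gives (A2).

The set $\Lambda(e)$ consists of positive multiples of the evaluations at the touching points, together with $0$ at exit points. So it is a singleton exactly when $e$ touches $x$ only once and is not an exit point.

Suppose that $e\in\Gamma\cap C$ touches $x$ at an exceptional point. If this point is of the first kind, then $e$ is an exit point. If it is of the second kind, then $e$ also touches $x$ at $t'$.

Conversely, let $e$ have the property in Proposition 3.6, and let $t\in T(e)$. If $e$ is an exit point, then evaluation at $t$ attains its maximum over $C$ at $e$, so $x_t=\operatorname{ess\,sup}\xi_t$. If $t'$ is a second touching point, then

$$\frac{z_{t'}-y_{t'}}{x_{t'}-y_{t'}}=\frac{z_t-y_t}{x_t-y_t}\qquad(z\in C).$$

Subtracting 1 from both sides shows that $t$ is exceptional. The assertions now follow from Theorem 3.1. □

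Let us illustrate these results. A continuous Gaussian process has no exceptional points unless two of its components have correlation one. For Brownian or fractional Brownian motion on $[0,1]$, the support is $\{z:z_0=0\}$. Hence the probability of staying below a barrier is Hadamard differentiable at every continuous barrier with $x_0>0$.

For a continuous quasi-concave process without constant components, Theorem 2.2 shows that $\max_t\xi_t$ has a bounded density. This density is continuous on every open interval of levels $r$ for which $F(r)>0$ and the constant barrier $r$ has no exceptional points.

Similarly, let $\mu$ have full support in $Z$. Take for $T$ the dual unit ball with its weak* topology, and put $g(r,z,t)=\langle t,z\rangle-r$ and $y=0$. Then $\Lambda(e)=\{1/r\}$. So $\|\xi\|$ has a continuous density on $(0,\infty)$, without any smoothness assumption on the norm.

Hadamard differentiability cannot be improved to Fréchet differentiability in Theorem 3.2. Suppose that $T$ has no isolated points and that $F$ has a Fréchet derivative at $x$, given by a positive measure $m$ on $T$. Choose a dense sequence of points which are not atoms of $m$. Let $0\le v_n\le1$ be continuous and equal to 1 at the first $n$ of them, with $\int v_n\,dm\to0$. Continuity of the paths gives

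$$F(x-\varepsilon)\ge\limsup_nF(x-\varepsilon v_n)\ge F(x)-o(\varepsilon),$$

which forces $m=0$.

Finally, consider the systems with decision-dependent matrix raised by Henrion and Römisch (2010),

$$\varphi(x)=P(A(x)\xi\le b(x)),\qquad x\in\mathbb R^n,$$

with continuously differentiable $A$ and $b$. Under the Slater condition (A2), Theorem 3.1 applies to every quasi-concave $\xi$ with finite mean, since $\kappa$ can be taken affine.

The moment assumption cannot simply be dropped. The density proportional to $(1+|z_1|+z_2^2)^{-2}$ on $\mathbb R^2$ defines a quasi-concave measure, because its power $-1/2$ is convex (Borell 1975). For $\varphi(x)=P(\xi_1\ge0,\ \xi_2\le1+x\xi_1)$ and small $x>0$, there are constants $c,c'>0$ such that

$$\varphi(x)-\varphi(0)\ge c\int_0^{1/x}\frac{xz_1}{(5+z_1)^2}\,dz_1\ge c'x\log\frac1x.$$

Thus $\varphi$ is not Lipschitz continuous near $0$, although (A1) and (A2) hold.

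## References

Alberti, G., Csörnyei, M., & Preiss, D. (2010). Differentiability of Lipschitz functions, structure of null sets, and other problems. In *Proceedings of the International Congress of Mathematicians* (Vol. III, pp. 1379–1394).

Ambrosio, L., Savaré, G., & Zambotti, L. (2009). Existence and stability for Fokker–Planck equations with log-concave reference measure. *Probability Theory and Related Fields*, *145*, 517–564.

Bogachev, V. I. (2010). *Differentiable measures and the Malliavin calculus*. Providence: American Mathematical Society.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik*, *12*, 239–252.

Borell, C. (1975). Convex set functions in d-space. *Periodica Mathematica Hungarica*, *6*, 111–136.

Chernozhukov, V., Chetverikov, D., & Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Annals of Statistics*, *42*, 1787–1818.

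Danskin, J. M. (1967). *The theory of max-min*. Berlin: Springer.

Farshbaf-Shaker, M. H., Henrion, R., & Hömberg, D. (2018). Properties of chance constraints in infinite dimensions with an application to PDE constrained optimization. *Set-Valued and Variational Analysis*, *26*, 821–841.

Giessing, A. (2023). *Anti-concentration of suprema of Gaussian processes and Gaussian order statistics*. arXiv:2310.12119.

Hantoute, A., Henrion, R., & Pérez-Aros, P. (2019). Subdifferential characterization of probability functions under Gaussian distribution. *Mathematical Programming*, *174*, 167–194.

Henrion, R., & Möller, A. (2012). A gradient formula for linear chance constraints under Gaussian distribution. *Mathematics of Operations Research*, *37*, 475–488.

Henrion, R., & Römisch, W. (2010). Lipschitz and differentiability properties of quasi-concave and singular normal distribution functions. *Annals of Operations Research*, *177*, 115–125.

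Kim, J., & Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, *18*, 191–219.

Kosov, E. D. (2018). Fractional smoothness of images of logarithmically concave measures under polynomials. *Journal of Mathematical Analysis and Applications*, *462*, 390–406.

Liang, V., & Borovkov, K. (2024). *On time-dependent boundary crossing probabilities of diffusion processes as differentiable functionals of the boundary*. arXiv:2401.16787.

Preiss, D., & Zajíček, L. (2001). Directional derivatives of Lipschitz functions. *Israel Journal of Mathematics*, *125*, 1–27.

Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. *Theory of Probability and Its Applications*, *20*, 847–856.

van Ackooij, W., & Henrion, R. (2017). (Sub-)gradient formulae for probability functions of random inequality systems under Gaussian distribution. *SIAM/ASA Journal on Uncertainty Quantification*, *5*, 63–87.

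van Ackooij, W., Henrion, R., & Pérez-Aros, P. (2020). Generalized gradients for probabilistic/robust (probust) constraints. *Optimization*, *69*, 1451–1479.

Zajíček, L. (1979). On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Mathematical Journal*, *29*, 340–348.
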